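\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Sup}{\textsf{Sup}}
\newcommand{\Inf}{\textsf{Inf}}
\newcommand{\LimSup}{\textsf{LimSup}}
\newcommand{\LimInf}{\textsf{LimInf}}
\newcommand{\LimAvg}{\textsf{LimAvg}}
\newcommand{\Parity}{\textsf{Parity}}
\newcommand{\cyc}{\circlearrowright}
\newcommand{\mode}{\hookrightarrow}
\newcommand{\Ltrail}{L_{\mathit{trail}}}

\begin{document}

\title{Runtime Consultants: A Shorter Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A runtime consultant watches an execution and recommends actions that can
still lead to the best value. Fisman and Sudit classified the consultants
available for deterministic \Sup, \Inf, \LimSup, \LimInf, \LimAvg\ and parity
automata. We give a short, self-contained proof of this classification. Three
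elementary arguments replace the constructions for the individual value
functions, and a one-paragraph reduction from Hamiltonian cycle replaces the
3SAT gadget behind the coNP-completeness result. All our consultants perform
one table lookup per step. We also make explicit the requirement on which the
impossibility results rest, namely that obeying the advice achieves the
promised value. For \LimAvg, with cycles restricted to trails, we show that
the strong cyclic consultant can violate it.
\end{abstract}

\section{Introduction}

A runtime monitor reports that a specification has been violated. A
\emph{runtime consultant} (RC), introduced by Fisman and Sudit~\cite{FS},
intervenes earlier: after each step it suggests what to do next, whether or
not its previous suggestions were taken. A $\leadsto$-RC aims at the best
continuation of the execution, and a $\cyc$-RC at the best continuation that
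loops on the current state. An RC is \emph{strong} if it suggests every action
that begins such a continuation.

The main result of~\cite{FS} is a classification of RCs for the common value
functions, stated there as Props.~5.1--5.4, 5.6, 5.7 and~6.1. It says which
RCs can be strong, how fast they run, and what it costs to build them. The
cost is polynomial except for the $\cyc$-RC for \LimAvg, which optimizes over
trails and whose threshold problem is coNP-complete. We collect these
statements in Theorem~\ref{thm:main}.

The original proof gives a construction for each value function and each type
of RC, mostly by analyzing strongly connected components and steering toward
target edges in them. Our proof uses neither components nor target sets. A
$\leadsto$-RC follows a stored optimal lasso, and loads another when it is
disobeyed. A $\cyc$-RC follows the first cycle, in one sorted list, that
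visits the current state. The strong RCs for \Inf\ and \LimInf\ apply a
threshold test. The largest saving is in the lower bound. In~\cite{FS} a 3CNF
formula with $n$ variables and $m$ clauses is encoded by variable and clause
gadgets on $\Theta(nm^2)$ vertices. We split each vertex of a graph in two and
put a non-zero weight on one edge. The only external result used for the
theorem is the NP-completeness of directed Hamiltonian cycle~\cite{Karp72}.

The proof gives slightly more than the original statements. The RCs for \Sup\
and \Inf\ run in constant rather than logarithmic time, with table lookups at
unit cost. The lower bound applies to weak RCs too. Finally, we show that
obeying the strong $\cyc$-RC for \LimAvg\ need not yield the value it aims at.

\subsubsection*{Related Work}
The framework and the classification are due to Fisman and Sudit, as is the
image of a navigation system, which Lemma~\ref{lem:route} takes literally. Our
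reduction reuses the weights from their hardness proof for \emph{simple}
cycles~\cite[Prop.~6.3]{FS}. What we add is that classical vertex
splitting~\cite{FF} makes it work for trails. Hardness of finding a best-mean
simple cycle through a given vertex was shown earlier by Adriaens et
al.~\cite{Adriaens}.

The other ingredients also have precedents. Optimal lassos are computed as in
the emptiness test for quantitative automata~\cite{CDH}, using Karp's
recurrence for cycle means~\cite{Karp78}. Storing the least weight seen in the
state is likewise standard~\cite{CDH}. Property~(S) below is a finite form of
the submixing condition~\cite{Gimbert}, and following the first applicable
item of a list is the usual way of merging positional strategies~\cite{EJ}.
It is known from parity games that no winning strategy need permit all winning
behaviors~\cite{BJW}. So et al.~\cite{So} build policies for temporal logic
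that are optimal after every history, and our three-state example extends
their two-state example of a goal that is postponed forever.

\section{Preliminaries}

Throughout, $\A$ is a complete deterministic automaton with alphabet $\Sigma$
and states $Q$, and $\A(u)$ is the state reached on $u\in\Sigma^*$. Its
transitions form the set $E$ of \emph{edges}, and each edge has a rational
weight. Once a starting state is fixed, we identify words with paths.

A \emph{cycle at $q$} is a non-empty path from $q$ to $q$, possibly with
repetitions. It is a \emph{trail} if it repeats no edge, and is
\emph{first-return} if it meets $q$ only at its two ends. A \emph{lasso} is a
path $xc^\omega$ where $c$ is a cycle.

We consider six value functions $\mu$ on infinite paths. \Sup, \Inf, \LimSup\
and \LimInf\ apply the respective operator to the sequence of weights.
\LimAvg\ is the limit inferior of the prefix averages (the limit superior
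works equally well). For \Parity, the weight of an edge is the integer rank of
its target. The value is \emph{true} if the least weight seen infinitely often
is even, and \emph{false} otherwise, where $\mathit{false}<\mathit{true}$.

The value of a cycle is $\nu(c)=\mu(c^\omega)$. This is the maximum, the
minimum, the mean, or the parity of the minimum of its weights. All six
functions have the following two properties.
\begin{description}
\item[(M)] For a fixed finite path $u$, the value $\mu(uw)$ is a
non-decreasing function of the value $\mu(w)$ of the continuing path $w$.
Indeed, it is either $\mu(w)$ itself, or the maximum or minimum of $\mu(w)$
and the weights of $u$.
\item[(S)] $\nu$ is invariant under rotation, and
$\nu(cc')\le\max\{\nu(c),\nu(c')\}$ for cycles $c,c'$ at the same state.
Indeed, $\nu(cc')$ is one of the two values or a weighted average of them.
\end{description}

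\section{Definition of a consultant and the main theorem}

For \LimAvg, a cycle is \emph{admissible} if it is a trail. This is the
convention of~\cite[Prop.~5.5]{FS}, and without it a cycle of highest value at
a given state need not exist. For the other five functions every cycle is
admissible.

\begin{definition}[Recommendations]
Let $u\in\Sigma^*$.
\begin{itemize}
\item $\mu^\leadsto(u)$ is the highest value of $\mu(uw)$ over
$w\in\Sigma^\omega$, and $\Sigma^\leadsto(u)$ is the set of first letters of
the words $w$ attaining it.
\item $\mu^\cyc(u)$ is the highest value of $\mu(uc^\omega)$ over admissible
cycles $c$ at $\A(u)$, and $\Sigma^\cyc(u)$ is the set of first letters of the
first-return admissible cycles attaining it.\footnote{Definition~3.3
of~\cite{FS} asks for an optimal cycle such that each of its prefixes that is a
cycle is optimal too. Cutting at the first return shows that the first letters
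are the same.} This set is empty if $\A(u)$ lies on no cycle.
\end{itemize}
\end{definition}

\begin{definition}[Runtime consultant]
Let ${\mode}\in\{\leadsto,\cyc\}$. A \emph{$\mode$-RC} maps each
$u\in\Sigma^*$ to a set $R(u)\subseteq\Sigma^\mode(u)$ that is non-empty
whenever $\Sigma^\mode(u)$ is. It is \emph{strong} if $R=\Sigma^\mode$. A word
$w=\sigma_1\sigma_2\cdots$ \emph{obeys} $R$ after $u$ if
$\sigma_{i+1}\in R(u\sigma_1\cdots\sigma_i)$ for all $i\ge0$. The RC is
\emph{sound} if $\mu(uw)\ge\mu^\mode(u)$ whenever $w$ obeys it after $u$.
\end{definition}

Soundness is not part of the definition in~\cite{FS}. It is, however, the
requirement from which Props.~4.3 and~4.4 there derive a contradiction, so
``there is no strong RC'' means that the strong RC is not sound. We keep the
two notions apart.

An RC is \emph{constant-time} if it is a finite-state machine that reads each
letter by one table lookup and has a precomputed recommendation in each of its
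states. Lastly, $\Ltrail$ is the set of triples $(G,k,v)$, with $G$ a weighted
directed graph and $k\in\mathbb{Q}$, such that every cyclic trail through the
vertex $v$ has mean weight at least $k$. Up to the sign of the weights, this
is the threshold problem for $\mu^\cyc$ under \LimAvg.

\begin{theorem}[Classification of RCs]\label{thm:main}
Let $\mu$ be one of the six value functions, and let
${\mode}\in\{\leadsto,\cyc\}$.
\begin{enumerate}
\item A sound constant-time $\mode$-RC can be constructed from $\A$. This takes
exponential time for $(\LimAvg,\cyc)$ and polynomial time otherwise.
\item For $(\Inf,\leadsto)$, $(\Inf,\cyc)$ and $(\LimInf,\cyc)$, this RC can be
taken to be strong. In each of the other nine cases, some automaton has no RC
that is both strong and sound.
\item For $(\LimAvg,\cyc)$, a strong constant-time RC, not necessarily sound,
can be constructed in exponential time. The problem $\Ltrail$ is
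coNP-complete. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm
constructs constant-time RCs for this case, strong or not.
\end{enumerate}
\end{theorem}

\section{Properties of runtime consultants}

\subsection{One optimal path per state suffices}

A path from $q$ is \emph{optimal} if no infinite path from $q$ has a higher
value. A \emph{best cycle} at $q$ is a shortest one among the admissible
cycles at $q$ of highest value. Admissible cycles take finitely many values,
so every state that lies on a cycle has a best cycle.

\begin{lemma}[Following a lasso]\label{lem:route}
Given an optimal lasso $r_q$ from every state $q$, a sound constant-time
$\leadsto$-RC can be built in polynomial time.
\end{lemma}

\begin{proof}
The RC holds a position in one of the lassos, initially the start of
$r_{\A(\varepsilon)}$, and recommends the letter at that position. If this
letter is taken, it advances. Otherwise it jumps to the start of $r_q$, where
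$q$ is the new state.

After any history $u$, the unread part $r$ of the current lasso satisfies
$\mu(ur)=\mu^\leadsto(u)$. Initially and after a jump this holds by~(M).
Advancing by $\sigma$ preserves it, since every extension of $u\sigma$ is an
extension of $u$. Thus the recommended letter is in $\Sigma^\leadsto(u)$. The
RC is sound because $r$ is the only word obeying it after~$u$.\qed
\end{proof}

\begin{lemma}[Following the first cycle]\label{lem:list}
Let $\mu\ne\Inf$. Given a best cycle at every state that lies on a cycle, a
sound constant-time $\cyc$-RC can be built in polynomial time.
\end{lemma}

\begin{proof}
Sort the given cycles as $c_1,c_2,\ldots$ by decreasing value, breaking ties
by increasing length. At states on no cycle, recommend nothing. For any other
state $q$, let $i(q)$ be the least $i$ such that $c_i$ visits $q$. The list
contains a best cycle at $q$, so $c_{i(q)}$, rotated to start at $q$, is also a
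best cycle at $q$. It is first-return, for otherwise it would split into two
shorter admissible cycles at $q$, one of them at least as valuable by~(S).
Hence it has exactly one edge leaving $q$. Recommend the letter of this edge.
By~(M), it is in $\Sigma^\cyc(u)$ whenever $\A(u)=q$.

Let $w$ obey the RC after such a $u$. The edge recommended at a state $p$ ends
on $c_{i(p)}$, so $i(\cdot)$ never increases along $w$. It settles on some
$j\le i(q)$, and from then on $w$ goes round $c_j$. As $\mu\neq\Inf$, adding a
prefix to a path does not lower its value. Thus
$\mu(w)\ge\nu(c_j)\ge\nu(c_{i(q)})$, and (M) gives
$\mu(uw)\ge\mu^\cyc(u)$.\qed
\end{proof}

\subsection{A strong RC need not be sound}

One automaton yields all eight impossibility results in the classification
of~\cite{FS}. A second one settles the ninth case, $(\LimAvg,\cyc)$.

\begin{proposition}[Impossibility]\label{prop:no}
In each case other than $(\Inf,\leadsto)$, $(\Inf,\cyc)$ and $(\LimInf,\cyc)$,
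there is an automaton whose strong RC is not sound.
\end{proposition}

\begin{proof}
Let $Q=\Sigma=\{\mathtt a,\mathtt b,\mathtt c\}$, with initial state
$\mathtt b$, where each letter $\sigma$ leads to state $\sigma$. The
$\mathtt a$-edges weigh $2$ (for \Parity, $0$) and all others weigh $1$. Unless
$\mu=\Inf$, every word ending in $\mathtt a^\omega$ has the top value, $2$ or
\emph{true}, so $\Sigma^\leadsto(u)=\Sigma$ for all $u$. For \Sup, \LimSup\ and
\Parity, the first-return cycles $\mathtt{cab}$ at $\mathtt b$ and
$\mathtt{bac}$ at $\mathtt c$ also have the top value. In these eight cases
$(\mathtt{cb})^\omega$ therefore obeys the strong RC, yet its value is $1$ or
\emph{false}.

For $(\LimAvg,\cyc)$ let $Q=\mathbb Z_4$, with initial state $0$, where
$\mathtt a$ adds $1$ and $\mathtt b$ adds $2$. The $\mathtt b$-edges leaving
$1$ and $3$ weigh $1$, and all others weigh $0$. A cyclic trail of positive
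weight at an even state contains at least two $\mathtt a$-edges. If its weight
is $1$, its mean is at most $1/3$. If its weight is $2$, it has at least five
edges, as $1+1+2+2\not\equiv0\pmod 4$. So the first-return trail
$\mathtt{babba}$, of mean $2/5$, has the highest value at both $0$ and $2$.
Hence $\mathtt b^\omega$ obeys the strong RC, yet its value is $0$.\qed
\end{proof}

\section{Runtime consultants for the six value functions}

\paragraph{Sound RCs.}
It remains to supply the lassos and cycles for the two lemmas.

\begin{proposition}[Best cycles and optimal lassos]\label{prop:compute}
Optimal lassos exist and can be found in polynomial time. Best cycles can be
found in exponential time for \LimAvg\ and in polynomial time otherwise.
\end{proposition}

\begin{proof}
\emph{Best cycles at $q$.} For \LimAvg, list all cyclic trails, of which there
are at most $2^{O(|E|\log|E|)}$. Otherwise the value of a cycle is determined
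by one of its edges: a heaviest one for \Sup\ and \LimSup, and a lightest one
for the rest. For each edge $f$, delete the edges strictly heavier
(resp.\ lighter) than $f$. In what remains, form a candidate from a shortest
path from $q$ to $f$, the edge $f$, and a shortest path back to $q$. If $f$
determines the value of a best cycle, then its candidate exists, has the same
value, and is no longer. So the best candidate is a best cycle.

\emph{Optimal lassos from $q$.} For \Sup, take a lasso through a heaviest
reachable edge. For \Inf, take the largest weight $t$ such that the edges of
weight at least $t$ contain an infinite path from $q$, and take a lasso in
these edges.

The other four functions ignore prefixes, and we walk to a reachable cycle of
highest value and repeat it. For \LimSup, \LimInf\ and \Parity, any infinite
path has the value of a cycle through exactly the edges it takes infinitely
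often. So it suffices to compare the best cycles at the reachable states. For
\LimAvg, every finite path decomposes into simple cycles and fewer than $|Q|$
further edges, so no infinite path beats all reachable simple cycles. It thus
suffices to compare, for each reachable $p$ and each $\ell\le|Q|$, a heaviest
cycle of length $\ell$ at $p$. These are found by computing heaviest
$\ell$-edge paths from $p$ to all states, by induction on $\ell$.\qed
\end{proof}

\paragraph{\Inf\ and \LimInf.}
Here membership in the recommendation is a threshold test.

\begin{proposition}[Strong and sound RCs]\label{prop:inf}
For $(\Inf,\leadsto)$, $(\Inf,\cyc)$ and $(\LimInf,\cyc)$, the strong RC is
sound, and a constant-time implementation of it can be built in polynomial
time.
\end{proposition}

\begin{proof}
For an edge $e$, let $b(e)$ be the largest weight $t$ such that $e$ begins an
infinite path (for $\leadsto$) or a cycle (for $\cyc$) with all weights at
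least $t$. Put $b(e)=-\infty$ if there is none. One graph search for each pair
$(e,t)$ computes $b$. Let $b(q)$ be the maximum of $b(e)$ over the edges
leaving $q$. For \Inf, let $m(u)$ be the least weight on $u$, with
$m(\varepsilon)=\infty$. For \LimInf, let $m(u)=\infty$ throughout.

Let $q=\A(u)$. If $b(q)=-\infty$, the recommendation is empty. Otherwise, the
best value obtainable by starting with $e$ is $\min\{m(u),b(e)\}$, and cutting
a cycle at its first return does not lower its minimum. Hence
\[
\mu^\mode(u)=\min\{m(u),b(q)\},\qquad
\Sigma^\mode(u)=\{e\text{ leaving }q\mid b(e)\ge\mu^\mode(u)\}.
\]
This depends only on the pair $(q,m(u))$. There are at most $|Q|(|E|+1)$ such
pairs, and we take them as the states of the RC.

For soundness, let $t=\mu^\mode(u)$, and let $e$ be a recommended edge with
target $q'$. Its weight is at least $b(e)\ge t$. Dropping $e$ from its
witnessing path, or rotating its witnessing cycle, shows that $b(q')\ge t$. So
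$\mu^\mode(ue)\ge t$. By induction, a word $w$ that obeys the RC after $u$ has
all its weights at least $t$. As $m(u)\ge t$ too, $\mu(uw)\ge t$.\qed
\end{proof}

\paragraph{\LimAvg.}
Trails differ from simple cycles in that they may revisit vertices. Turning
each vertex into an edge removes the difference.

\begin{proposition}[Hardness for trails]\label{prop:hard}
$\Ltrail$ is coNP-complete.
\end{proposition}

\begin{proof}
A violating trail has at most as many edges as the graph, so $\Ltrail$ is in
coNP. Let $G$ be a directed graph with $n$ vertices, one of which is $v$. Form
$G'$ by replacing each vertex $x$ with an edge $x^-\to x^+$, and each edge
$x\to y$ with $x^+\to y^-$. Give $v^-\to v^+$ weight $1$ and all other edges
weight $0$. Each $x^-$ has one outgoing edge and each $x^+$ has one incoming
edge, so every cyclic trail of $G'$ is a simple cycle. The cyclic trails
through $v^-$ thus correspond to the simple cycles of $G$ through $v$, and a
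cycle of length $\ell\le n$ gives a trail of mean $1/(2\ell)$. For
$k=1/(2n-1)$, this mean is below $k$ exactly when $\ell=n$. So
$(G',k,v^-)\notin\Ltrail$ iff $G$ is Hamiltonian.\qed
\end{proof}

\begin{corollary}[Hardness of any advice]\label{cor:hard}
For \LimAvg, it is NP-hard to produce a letter of $\Sigma^\cyc(\varepsilon)$.
\end{corollary}

\begin{proof}
Negate the weights of $G'$ and add a self-loop of weight $-k$ at $v^-$. Make
$v^-$ initial, give each edge its own letter, and send all missing transitions
to a new sink. A cyclic trail at $v^-$ is the loop, or an old trail of mean
$-1/(2\ell)\ne-k$, or a combination of the two with mean strictly in between.
So $\Sigma^\cyc(\varepsilon)$ consists of $v^-\to v^+$ alone if $G$ is
Hamiltonian, and of the loop alone otherwise.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Item~1 follows from Proposition~\ref{prop:compute} with Lemmas~\ref{lem:route}
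and~\ref{lem:list}, except for $(\Inf,\cyc)$, which is covered by
Proposition~\ref{prop:inf}. Item~2 is Propositions~\ref{prop:inf}
and~\ref{prop:no}. For item~3, the set $\Sigma^\cyc(u)$ depends only on $\A(u)$
and can be read off the list of all cyclic trails. The lower bounds are
Proposition~\ref{prop:hard} and Corollary~\ref{cor:hard}.\qed
\end{proof}

\section{Runtime consultants for $\omega$-regular robustness}

The \Parity\ case of the theorem covers $\omega$-regular properties under their
Boolean semantics. Fisman and Sudit also apply their framework to the
robustness value function of~\cite{FSrob}, which leads them to two variants of
$\Ltrail$. In $L_{\mathit{simple}}$ only simple cycles are considered. In
$L_{\mathit{trail},U}$ only trails meeting a given vertex set $U$ are
considered.

\begin{corollary}
$L_{\mathit{simple}}$ and $L_{\mathit{trail},U}$ are coNP-complete.
\end{corollary}

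\begin{proof}
The proof of Proposition~\ref{prop:hard} applies with $U=\{v^-\}$, since the
cyclic trails of $G'$ are exactly its simple cycles.\qed
\end{proof}

Their RCs for robustness come from an exhaustive search over periods. This
result is separate from Theorem~\ref{thm:main}, and we do not claim to simplify
it. For completeness, the appendix recalls the value function and gives a
proof, with the restriction on periods used in the proof
of~\cite[Prop.~6.4]{FS}.

\begin{proposition}[RC for robustness]\label{prop:rob}
Restrict periods to simple cycles for $\leadsto$ and to cyclic trails for
$\cyc$. Then a strong constant-time $\mode$-RC for robustness, not necessarily
sound, can be built in time exponential in the size of the robustness
automaton.
\end{proposition}

\section{Conclusions}

The sound consultants in the classification come from one optimal lasso or
cycle per state, or from one threshold per edge. Its lower bound is the
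Hamiltonian cycle problem on a graph with split vertices. Among the twelve
cases, exactly three always admit an RC that is both strong and sound. The
$\cyc$-RC for \LimAvg\ over trails can be made strong, and it can be made
sound, but in general it cannot be both.

\appendix
\section{Omitted proof}

\subsection{Proof of Proposition~\ref{prop:rob}}

Merge each $\varepsilon$-edge of the robustness automaton with the edge
preceding it. Every edge $e$ has a score $s(e)\in\mathbb Z^2$, and scores add
along paths. Write a lasso as $\pi=xc^\omega$, with first $x$ and then the
period $c$ as short as possible. Its value is the lexicographically ordered
triple $(a,\tau,B(\pi))$, where
\[
\tau=s(c)/|c|,\qquad B(\pi)=s(x)-|x|\tau .
\]
The acceptance bit $a$ is decided by the first negative rank visited, or by $c$
if there is none. The RC records this rank, or its absence, in a three-valued
flag. All lassos below have a trail as their period. If $\pi$ is not purely
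periodic, that is, if $x\neq\varepsilon$, then for every path $y$ leading to
its start
\begin{equation}\label{eq:shift}
B(y\pi)=s(y)-|y|\tau+B(\pi).
\end{equation}

\paragraph{Bounding the history.}
We show that a path $\rho=e\rho'$ with $|\rho'|=2|E|+1$ can be replaced by a
shorter one with the same endpoint, so that for every continuation $\pi$ the
change in $B(\rho\pi)$ depends only on $\tau$. With the flag kept, such a
change preserves the order among continuations, and hence all present and
future recommendations.

If $\rho'$ is not a prefix of $c^\omega$ for any cyclic trail $c$, then
$\rho'\pi$ is not purely periodic, and by~\eqref{eq:shift} we may drop $e$.
Otherwise $\rho'=ccz$, with $z$ a non-empty prefix of $c^\omega$, and we drop
one copy of $c$. This decreases $B$ by $s(c)-|c|\tau$. If $cz\pi$ is not purely
periodic, that follows from~\eqref{eq:shift}. If it is purely periodic, its
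period is a trail and so ends just before its first edge recurs. The period is
then $c$, the infinite path is unchanged, and $s(c)-|c|\tau=0$.

The states of the RC are therefore the flag together with a path of at most
$2|E|+1$ edges, and there are exponentially many of them.

\paragraph{Filling the table.}
Fix such a state. For $\cyc$, evaluate all cyclic trails at its endpoint. For
$\leadsto$, evaluate the purely periodic continuations directly, each forming a
class of its own. Every other continuation is $xc^\omega$, where $c$ is a simple
cycle and $x$ is non-empty and ends in a different edge from $c$. Group these
into classes by $c$, the first and last edges of $x$, and the flag after $x$.

Within a class, $a$ and $\tau$ are fixed, and by~\eqref{eq:shift} the third
component is a constant plus the sum of $s(e)-\tau$ along $x$. Maximizing it is
a heaviest-path problem, with repetitions allowed, in the product of the
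automaton and the flag. Solve it by Bellman--Ford for the first coordinate and,
if that is bounded, for the second coordinate on the edges of paths optimal for
the first. Record an unbounded coordinate as $+\infty$.

If the largest result over the exponentially many classes is finite, recommend
the first letters of the classes attaining it. Otherwise no continuation has
the highest value, and the recommendation is empty.\qed

\end{document}
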